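# Federated Learning with Error-Dependent Weights: Sharp Stability Thresholds and the Optimality of Inverse Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server that aggregates quantized model updates can weight each one by the quantization error its client has just made, as the FEDHQ+ algorithm does. However, the weight is then correlated with the noise it multiplies, so unbiased quantizers need not give an unbiased aggregate. In this paper, we ask when such weighting is safe and what the best weight is. We compute the exact worst-case bias of every positive continuous weighting rule, and the exact condition number beyond which it can diverge. For FEDHQ+ with $W$-bit block floating point in dimension $d$, this threshold is $\Theta(16^W+64^W/d)$. We then show that error reports are valuable if the rounding is designed for them. The optimal weight is inversely proportional to the length of the error. The resulting algorithm, FEDIDW, converges at every condition number. It sends the same rounded vectors as stochastic rounding, with different probabilities, and lowers the worst-case relative variance from order $\sqrt d$ to $(\frac14+o(1))\ln d$. We prove a matching lower bound.**

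## I. INTRODUCTION

Clients in federated learning commonly quantize their updates [1], [2], and different devices do so with different precision. Shen and Chen [3] proposed FEDHQ, which gives client $i$ a fixed weight proportional to $1/(1+q_i)$, where $q_i$ bounds its relative squared error. They also proposed FEDHQ+, which replaces $q_i$ by the error realized in the current round. Weights based on realized errors are also used in [4].

The convergence theorem of [3] concerns fixed weights, while FEDHQ+ is supported by experiments. The distinction matters, because a weight computed from the realized error favors some outcomes of the quantizer over others. Biased compressors are known to cause divergence [5]. To our knowledge, neither the bias created by error-dependent weights nor the best use of an error report has been determined.

In this paper, we answer both questions. Section III gives sharp convergence thresholds. Section IV optimizes the rounding and the weights jointly, improving on the $\sqrt d$ variance of stochastic rounding [2] without changing its possible outputs. That construction uses the optimal proposal of self-normalized importance sampling [6] and the Lovász extension [7]. The closest compression method is multilevel Monte Carlo [8], which sends a rescaled difference between two compression levels. Dimension-free variance is possible with a shared random rotation [9], and shared randomness can also correlate the clients' errors [10]. We use neither resource, and our lower bounds do not cover those schemes.

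## II. AGGREGATION WITH ERROR-DEPENDENT WEIGHTS

### A. Preliminaries

There are $n\ge2$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. As in the analysis of [3], all clients participate and take one local step. In round $t$, client $i$ computes $v_i=-\eta_t\nabla f_i(x_t)$. For a reference point $x^*$, let
$$\zeta=\max_i\|\nabla f_i(x^*)\|.$$
For convex losses, $\zeta=0$ means that $x^*$ minimizes every $f_i$, so fixed weights cannot change the solution.

### B. Quantization

Client $i$ sends $Q_i(v_i)=v_i+e_i$ and reports $r_i=\|e_i\|/\|v_i\|$. If $v_i=0$, then $e_i=0$ and $r_i=0$.

**Example: Block Floating Point (BFP).** For a width $W\ge2$, set
$$s=2^{W-2},\qquad \theta=2^{\lfloor\log_2\|v\|_\infty\rfloor}/s,$$
so that $\|v\|_\infty/\theta\in[s,2s)$. Each coordinate is rounded independently and without bias to an adjacent multiple of $\theta$. This is the quantizer of [3] on a single block. We omit its clipping of exponent and mantissa, so that it is exactly unbiased.

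### C. Algorithm Description

A *rule* is a continuous function $h:[0,\infty)\to(0,\infty)$. The server sets
$$x_{t+1}=x_t+\sum_i p_iQ_i(v_i),\qquad p_i=\frac{1/h(r_i)}{\sum_j1/h(r_j)}.\tag{1}$$
FEDHQ+ is the rule $h(r)=1+r^2$. We say that the *relative bias is at most $\beta$* if, for all inputs and all $i$,
$$\|\mathbb E[p_ie_i]\|\le\beta\,\mathbb E[p_i]\,\|v_i\|.\tag{2}$$
Fixed weights with unbiased quantizers have $\beta=0$.

## III. CONVERGENCE ANALYSIS

We work under the following assumptions.

**Assumption 1** *Each $f_i$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$ and $\chi=2\sqrt\kappa/(1+\kappa)$.*

**Assumption 2** *The quantizers are unbiased and use independent randomness across clients and rounds. For some $q>0$ and every input, either (a) $r_i^2\le q$ almost surely, or (b) $\mathbb E r_i^2\le q$.*

**Assumption 3** *The stepsizes are positive and deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.*

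Both forms of Assumption 2 appear in [3], and BFP satisfies (a) with $q=d/s^2$. We do not assume bounded gradients, which strong convexity on $\mathbb R^d$ rules out.

We say that (1) *diverges* on a problem if there are an initial point and a constant $C$ such that, for every schedule in Assumption 3,
$$\mathbb P(\|x_t-x^*\|\to\infty)\ge1-C\sum_t\eta_t^2.$$
Smaller stepsizes therefore do not cure divergence.

**Theorem 1** *Under Assumption 2(a), the relative bias of the rule $h$ is at most*
$$\beta=\sup_{0<a,b\le\sqrt q}\frac{ab\,(h(a)-h(b))}{a\,h(a)+b\,h(b)}.\tag{3}$$
*For FEDHQ+, it is at most*
$$\beta=\frac{q^{3/2}}{4+3q}\ \text{ under 2(a)},\qquad \beta=\frac{q}{2\sqrt{1+q}}\ \text{ under 2(b)}.\tag{4}$$
*In each case, no smaller bound holds for all $n$ and all admissible quantizers.*

*Proof:* Normalize $\|v_i\|=1$, drop the index $i$, and condition on $S=\sum_{j\ne i}1/h(r_j)$. Then $p=w(r)/S$, where $w=1/(h+1/S)$. It suffices to prove $\|\mathbb E[we]\|\le\beta\,\mathbb Ew$.

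*Case (a).* Adding $1/S$ to $h$ preserves the numerator in (3) and increases the denominator. Since $\beta\ge0$, rearranging gives
$$w(b)(1-\beta/b)\le w(a)(1+\beta/a)\qquad\text{for all }a,b\in(0,\sqrt q].$$
Choose $c$ between the supremum of the left side and the infimum of the right side. Then $r|w(r)-c|\le\beta w(r)$ on $[0,\sqrt q]$. Since $\mathbb Ee=0$,
$$\|\mathbb E[we]\|=\|\mathbb E[(w-c)e]\|\le\beta\,\mathbb Ew.$$
For FEDHQ+, the ratio in (3) is
$$\frac{ab(a-b)}{1+a^2-b(a-b)},\tag{5}$$
which is maximized at $b=a/2$ and $a=\sqrt q$.

*Case (b).* Here $w=1/(\lambda+r^2)$ with $\lambda=1+1/S$. Put $\bar w=\mathbb Ew$ and $A=\lambda+\mathbb Er^2$. Subtracting $1/A$ from $w$ and applying Cauchy–Schwarz gives
$$\|\mathbb E[we]\|^2\le\mathbb E[wr^2]\;\mathbb E\frac{(w-1/A)^2}{w}=(1-\lambda\bar w)(\bar w-1/A).$$
After division by $\bar w^2$, the right side becomes
$$\frac{(1/\bar w-\lambda)(A-1/\bar w)}{A}\le\frac{(A-\lambda)^2}{4A}\le\frac{q^2}{4(1+q)}.$$

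*Sharpness.* Let the $\xi_i$ be independent, equal to $a$ with probability $b/(a+b)$ and to $-b$ otherwise. For orthogonal matrices $R_i$, define
$$Q_i(v)=v+\xi_iR_iv.\tag{6}$$
These quantizers are unbiased, with $r_i=|\xi_i|$ and $\mathbb Er_i^2=ab$. By symmetry, $\mathbb Ep_i=1/n$. By the law of large numbers and bounded convergence,
$$\beta_n:=-n\,\mathbb E[p_i\xi_i]\ \longrightarrow\ -\frac{\mathbb E[\xi_i/h(|\xi_i|)]}{\mathbb E[1/h(|\xi_i|)]},$$
which is the ratio in (3). For case (b), take $ab=q$ and $a-b=\sqrt{1+q}$ in (5). ∎

To turn bias into divergence, we use the following lemma.

**Lemma 1** *Fix an orthogonal decomposition $x=\rho u+y_1+y_2$, where $u$ is a unit vector. Let $\mathcal K$ be the cone $\{\rho>0,\ \|y_l\|\le c_l\rho\text{ for }l=1,2\}$, with $c_1,c_2>0$. Suppose $x_{t+1}=x_t+\eta_tG_t$ with $\|G_t\|\le M\|x_t\|$, and let $F_t$ be the mean of $G_t$ given the past. Suppose that for some $c>0$, whenever $x_t\in\mathcal K$,*

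1. *$\langle u,F_t\rangle\ge c\rho$;*
2. *$\langle y_l,F_t\rangle\le c\|y_l\|^2$ if $\|y_l\|\ge0.9c_l\rho$.*

*Then, under Assumption 3 and from $x_1=u$, we have $\rho_t\to\infty$ with probability at least $1-C\sum_t\eta_t^2$, where $C$ does not depend on the schedule.*

*Proof:* By enlarging $C$, we may assume that $\sum_t\eta_t^2$ is small. A step from $\mathcal K$ then keeps $\rho$ positive. Let $\psi_0=\ln\rho$ and $\psi_l=\|y_l\|^2/(c_l\rho)^2$ for $l=1,2$. Until the first exit from $\mathcal K$, Taylor expansion and scaling give
$$\psi_l(x_{t+1})-\psi_l(x_t)=\eta_t\langle\nabla\psi_l(x_t),F_t\rangle+\eta_tN_{l,t}+O(\eta_t^2),$$
where the $N_{l,t}$ are uniformly bounded martingale differences. By Doob's inequality, with probability at least $1-C\sum_t\eta_t^2$, all stopped partial sums of $\eta_tN_{l,t}$ lie in $[-0.02,0.02]$. We work on this event.

For $l=1,2$, the drift is nonpositive when $\psi_l\ge0.81$. After any visit below $0.81$, the value of $\psi_l$ can therefore reach at most
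$$0.81+O(\max_t\eta_t)+0.04+O\Big(\sum_t\eta_t^2\Big)<1.$$
Hence there is no exit. Condition 1 now gives $\ln\rho_t\ge c\sum_{j<t}\eta_j-O(1)\to\infty$. ∎

**Theorem 2** *Let Assumptions 1–3 hold.*

*(i) If the relative bias is at most $\beta<\chi$, then*
$$\limsup_{t\to\infty}\mathbb E\|x_t-x^*\|^2\le\frac{4\zeta^2}{\gamma^2},\qquad\gamma=\mu(1-\beta/\chi).$$
*In particular, (1) converges in mean square when $\zeta=0$.*

*(ii) If the value $\beta$ in Theorem 1 exceeds $\chi$, then for every large even $n$ there are admissible quantizers and quadratic losses on $\mathbb R^2$, with $\zeta=0$, on which (1) diverges.*

*Proof:* (i) Let $z=x_t-x^*$ and $g=\nabla f_i(x_t)-\nabla f_i(x^*)$. By [11, Theorem 2.1.12],
$$\langle z,g\rangle\ge\frac{\mu L\|z\|^2+\|g\|^2}{\mu+L}\ge\chi\|z\|\|g\|.$$
Also $\langle z,g\rangle\ge\mu\|z\|^2$ and $\beta<1$. Therefore
$$\langle z,\nabla f_i(x_t)\rangle-\beta\|z\|\|\nabla f_i(x_t)\|\ge\gamma\|z\|^2-2\zeta\|z\|\ge\frac\gamma2\|z\|^2-\frac{2\zeta^2}\gamma.$$
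The conditional second moment of the step is at most $n(1+q)\eta_t^2(L\|z\|+\zeta)^2$. Expanding the square and using (2), we find that $a_t=\mathbb E\|x_t-x^*\|^2$ satisfies
$$a_{t+1}\le(1-\gamma\eta_t+C\eta_t^2)a_t+(4\eta_t/\gamma+C\eta_t^2)\zeta^2$$
for a constant $C$. Assumption 3 gives the claim.

(ii) Choose $a,b$ in (6) so that $\beta_n>\chi$ for large $n$. We use the extremal vector of the Kantorovich inequality. If $H=\operatorname{diag}(\mu,L)$ and $u=(\sqrt L,\sqrt\mu)/\sqrt{L+\mu}$, then
$$\|Hu\|=\sqrt{\mu L},\qquad\langle u,Hu\rangle=\chi\sqrt{\mu L}.$$
Rotate coordinates so that $u$ is the first axis. Let $R$ be the rotation with $RHu=\sqrt{\mu L}\,u$, and let $J=\operatorname{diag}(1,-1)$. Set $f_i(x)=\frac12x^\top H_ix$, with $(H_i,R_i)=(H,R)$ for half of the clients and $(JHJ,JRJ)$ for the rest.

The mean step is $-\eta_tDx_t$, where $D$ is the diagonal part of $(I-\beta_nR)H$. Its first entry is $\sqrt{\mu L}(\chi-\beta_n)<0$. Apply Lemma 1 along the axis with the smallest diagonal entry, with $c=-\min_jD_{jj}$, $c_1=c_2=1$ and $y_2=0$. ∎

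**Remark 1** For $0<\beta\le1$, the threshold is exactly
$$\kappa^*=\Big(\frac{1+\sqrt{1-\beta^2}}{\beta}\Big)^2.\tag{7}$$
By (3), $\beta>0$ unless $h$ is constant on $[0,\sqrt q]$. Thus every rule that uses the reports diverges on some problem.

The quantizers (6) are not number formats. The next theorem treats BFP itself.

**Theorem 3** *Run FEDHQ+ with BFP under Assumptions 1 and 3. Let $W$ be the smallest width, $s=2^{W-2}$, and $\Lambda=\max\{s^4,s^6/d\}$.*

*(i) The relative bias is at most $\beta$, where $\beta^2=\min\{4/(27s^4),\,d/(108s^6)\}$. In particular, Theorem 2(i) applies whenever $\kappa\le24\Lambda$.*

*(ii) Let $W\ge4$ and $d\ge2$. For two clients of widths $W$ and $W'\ge W+4$, there are quadratic losses with $\zeta=0$ and $\kappa\le3\cdot10^8\Lambda$ on which FEDHQ+ diverges.*

*Proof:* Let $\phi$ be the 1-periodic function equal to $c(1-c)(1-2c)$ for $c\in[0,1]$. It is odd and 1-Lipschitz, and
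$$|\phi(c)|\le\min\{\operatorname{dist}(c,\mathbb Z),1/\sqrt{108}\}.$$
Fix a client and put $N=\|v/\theta\|^2\ge s^2$. Its weight is $p=1/(1+S(1+r^2))$, with $S$ as before. Let $p_j^+$ and $p_j^-$ be this weight when coordinate $j$ is forced up or down.

If $c$ is the fractional part of $v_j/\theta$, then $1/p_j^+-1/p_j^-=S(1-2c)/N$. Hence the $j$th coordinate of $\mathbb E[pe]$ is
$$\theta c(1-c)\,\mathbb E[p_j^+-p_j^-]=-\frac{\|v\|}{N^{3/2}}\,\phi(v_j/\theta)\,D_j,\qquad D_j=\mathbb E[Sp_j^+p_j^-].\tag{8}$$

(i) Since $Sp_j^\pm\le1$ and $p\in\{p_j^+,p_j^-\}$, we have $D_j\le\mathbb Ep$. Some coordinate of $v/\theta$ has magnitude at least the integer $s$, so
$$\sum_j\phi(v_j/\theta)^2\le\min\{N-s^2,\ d/108\}.$$
Dividing by $N^3$ and maximizing each bound over $N\ge s^2$ gives the stated $\beta$. If $\kappa\le24\Lambda$, then $4/\chi^2=\kappa+2+1/\kappa<27\Lambda\le4/\beta^2$.

(ii) *The losses.* Let $k=\min\{d,s^2\}-1$ and use coordinates $0,\dots,k$. Any remaining coordinate receives the loss $x_j^2/2$, starts at zero, and stays there. Set
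$$\alpha=\frac1{8s},\qquad\nu=\sqrt{1+k\alpha^2}<1.008,\qquad\omega=\frac{\sqrt k}{s^3},\qquad\epsilon=10^{-4}\omega.$$
Define the orthonormal vectors
$$a=\frac{(1,\alpha,\dots,\alpha)}{\nu},\qquad u=\frac{(-k\alpha,1,\dots,1)}{\nu\sqrt k}.$$
Write $x=\rho u+\sigma a+y$ with $y\perp a,u$, and let
$$f_{1,2}(x)=\tfrac12\big[(\sigma\pm\epsilon\rho)^2+\epsilon^2\rho^2+\|y\|^2\big].$$
Client 1 has width $W$. Each Hessian has two eigenvalues with product $\epsilon^2$ and sum $1+2\epsilon^2$, and the others equal 1. Since $k\ge\min\{d,s^2\}/2$, we may take $\kappa=(1+2\epsilon^2)^2/\epsilon^2\le3\cdot10^8\Lambda$.

*The cone.* Put $\tau=\epsilon\rho$. We apply Lemma 1 to the cone
$$|\sigma|\le\tau/4,\qquad\|y\|\le\tau\sqrt k/(300s).$$
In this cone the gradients are
$$g_{1,2}=(\sigma\pm\tau)a+y+\epsilon(2\tau\pm\sigma)u=(\sigma\pm\tau)(a+\delta^\pm),$$
where $\delta^\pm\perp a$ and $\|\delta^\pm\|\le0.0045\sqrt k/s$. In particular, $0.75\tau\le\|g_i\|\le1.26\tau$. The drift is
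$$F=-\mathbb E[p_1]g_1-\mathbb E[p_2]g_2+B_1+B_2,\qquad B_i=\mathbb E[p_ie_i]/\eta_t.$$

Since $k+1\le s^2$, we have $r_i^2\le1$ and $\mathbb Er_i^2\le1/4$. This bounds the steps as Lemma 1 requires. It also gives $S\in[1/2,1]$ and
$$\frac19\le\frac S{(1+2S)^2}\le Sp_j^+p_j^-\le\frac S{(1+S)^2}\le\frac14.$$
By (8) and $W'\ge W+4$,
$$\|B_1\|\le0.043\,\omega\tau,\qquad\|B_2\|\le0.043\,\omega\tau/4096\le0.11\,\epsilon\tau.\tag{9}$$

*Outward drift.* Let $z=\eta_tg_1/\theta$ and $\delta=\delta^+$, where $\theta$ is client 1's grid step. Coordinate 0 is the largest, since $a_0+\delta_0\ge0.987$. Thus $z_0\in[s,2s)$ and $N^{3/2}\le8.4s^3$. By Cauchy–Schwarz,
$$\sum_{j=1}^k|z_j-\alpha z_0|=\frac{z_0\sum_{j=1}^k|\delta_j-\alpha\delta_0|}{a_0+\delta_0}\le\frac{2s\,\nu\sqrt k\,\|\delta\|}{0.987}\le0.01k.$$
Moreover, $\alpha z_0\in[1/8,1/4]$, where $\phi\ge0.082$. Consequently,
$$\sum_{j=1}^k\phi(z_j)D_j-k\alpha\phi(z_0)D_0\ge k\Big(\frac{0.082}9-\frac{0.01}4-\frac1{128\sqrt{108}}\Big)\ge0.0058k.$$
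Using (8) and the oddness of $\phi$,
$$\langle u,B_1\rangle\ge\frac{0.75\tau}{8.4s^3}\cdot\frac{0.0058k}{1.008\sqrt k}\ge5\epsilon\tau.$$
Hence $\langle u,F\rangle\ge(5-0.11-2.25)\epsilon\tau\ge2\epsilon^2\rho$, which is condition 1.

*Confinement.* By (9), $\langle y,F\rangle\le-\|y\|^2+0.044\,\omega\tau\|y\|$. Since $s\ge4$, this is negative when $\|y\|\ge0.003\tau\sqrt k/s$.

Finally, $p_1-p_2=(r_2^2-r_1^2)/(2+r_1^2+r_2^2)$ lies in $[-r_1^2/2,r_2^2/2]$, so $|\mathbb E[p_1-p_2]|\le1/8$. Thus $|\langle a,F\rangle+\sigma|\le0.13\tau$, and $\langle\sigma a,F\rangle<0$ when $|\sigma|\ge0.225\tau$. Condition 2 holds, and Lemma 1 applies. ∎

**Remark 2** The smallest width that guarantees stability of FEDHQ+ is therefore
$$W=\min\{\tfrac14\log_2\kappa,\ \tfrac16\log_2(\kappa d)\}+O(1).$$
Theorem 3 determines the order of the threshold. Its two constants are far apart and have not been optimized.

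## IV. THE FEDIDW ALGORITHM

We now let clients choose their rounding probabilities with the weights in mind. Fix the updates $v_i$. Client $i$ sends a random vector $Y_i=v_i+e_i$ from a finite set $\mathcal C_i$ whose convex hull contains $v_i$, together with an arbitrary report. The messages are independent, and each weight $p_i$ may be any square-integrable function of all of them.

Call such a scheme *centered* if, for every $i$,
$$\mathbb E[p_ie_i\mid\text{the other messages}]=0,\qquad\bar p_i:=\mathbb E[p_i\mid\text{message }i]\ge0.$$
Its aggregate has mean $\sum_i\pi_iv_i$, where $\pi_i=\mathbb Ep_i$. FEDHQ is an example. Define
$$m_i=\min\{\mathbb E\|Y-v_i\|:\ Y\in\mathcal C_i,\ \mathbb EY=v_i\},\tag{10}$$
the $L^1$ dual quantization error of [12]. By Jensen's inequality, $m_i^2$ is at most the variance of any unbiased quantizer into $\mathcal C_i$.

**Theorem 4** *Every centered scheme satisfies*
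$$\mathbb E\Big\|\sum_ip_ie_i\Big\|^2\ge\sum_i\pi_i^2m_i^2.\tag{11}$$
*Equality requires $\bar p_i\|e_i\|=\pi_im_i$ almost surely. It is attained by taking a minimizing law $P_i$ in (10) and setting*
$$\mathbb P(Y_i=y)=\frac{P_i(y)\|y-v_i\|}{m_i},\qquad p_i=\pi_iU_i,\qquad U_i=\frac{m_i}{\|e_i\|}.\tag{12}$$
*If $m_i=0$, take $Y_i=v_i$ and $U_i=1$.*

*Proof:* We use the Hájek projection. Let $X=\sum_ip_ie_i$. Centering gives $X_i:=\mathbb E[X\mid\text{message }i]=\bar p_ie_i$. The $X_i$ are independent with mean zero, and $X-\sum_jX_j$ is orthogonal in $L^2$ to each of them. Therefore
$$\mathbb E\|X\|^2\ge\sum_i\mathbb E\|\bar p_ie_i\|^2\ge\sum_i\big(\mathbb E[\bar p_i\|e_i\|]\big)^2.\tag{13}$$
If $\pi_i>0$, reweighting by the density $\bar p_i/\pi_i$ gives $Y_i$ the mean $v_i$. Hence $\mathbb E[\bar p_i\|e_i\|]\ge\pi_im_i$, which proves (11). Equality in (13) forces each $\bar p_i\|e_i\|$ to be constant.

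Under (12), $\mathbb EU_i=1$, $\mathbb E[U_ie_i]=0$ and $\|U_ie_i\|=m_i$. Independence gives equality in (11). ∎

**Remark 3** Inverse-variance weighting remains right across clients: when all $m_i>0$, the bound (11) is minimized over $\sum_i\pi_i=1$ by $\pi_i\propto m_i^{-2}$. Across the outcomes of one client, the optimal weight is inverse *distance*. For a scalar between two grid points, (12) rounds by a fair coin.

For BFP, let $\mathcal C$ consist of the up-or-down roundings of $v$. Put $c_j=\operatorname{dist}(v_j/\theta,\mathbb Z)$, so that nearest rounding has error $\delta=\theta\|c\|\le\|v\|$. For $\lambda\in[0,1]$, let $Y(\lambda)$ round coordinate $j$ to its farther neighbor if $c_j>\lambda$, and to its nearer neighbor otherwise. Ties are labeled arbitrarily. Set $\ell=\sqrt{1+\frac14\ln d}$.

**Lemma 2** *The law of $Y(\lambda)$ with $\lambda$ uniform minimizes (10), and $m\le(1+\ell)\delta$.*

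*Proof:* We follow the greedy argument of [7]. Order $c_1\ge\dots\ge c_d$. If the coordinates in $A$ go to their farther neighbors, the error has length
$$\Phi(A)=\theta\Big(\|c\|^2+\sum_{j\in A}(1-2c_j)\Big)^{1/2}.$$
A law is unbiased exactly when $\mathbb P(j\in A)=c_j$ for every $j$. Write $[j]=\{1,\dots,j\}$. Concavity of the square root gives
$$\Phi(A)\ge\Phi(\emptyset)+\sum_{j\in A}\big(\Phi([j])-\Phi([j-1])\big).$$
The right side has the same mean under all unbiased laws. Equality holds for initial segments, including the sets $\{j:c_j>\lambda\}$. This proves optimality.

Let $K(\lambda)=|\{j:c_j>\lambda\}|$. Then $\|Y(\lambda)-v\|\le\delta+\theta\sqrt{K(\lambda)}$, and
$$\int_0^1\sqrt{K(\lambda)}\,d\lambda=\sum_jc_j(\sqrt j-\sqrt{j-1})\le\ell\|c\|.\tag{14}$$
The last step uses Cauchy–Schwarz and $(\sqrt j-\sqrt{j-1})^2\le\frac14\ln\frac j{j-1}$ for $j\ge2$. ∎

This gives federated learning with inverse-distance weights. Each client sorts once and, as in FEDHQ+, uploads one extra scalar.

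---

**Algorithm 1: The FEDIDW Algorithm**

**Input:** base weights $\pi_i\ge0$ with $\sum_i\pi_i=1$.

In each round $t$:

1. Client $i$ computes $v_i=-\eta_t\nabla f_i(x_t)$ and $m_i=\int_0^1\|Y_i(\lambda)-v_i\|\,d\lambda$.
2. It draws $\lambda$ with density $\|Y_i(\lambda)-v_i\|/m_i$.
3. It sends $Y_i=Y_i(\lambda)$ and $U_i=m_i/\|Y_i-v_i\|$. If $m_i=0$, it skips the draw and sends $(v_i,1)$.
4. The server sets $x_{t+1}=x_t+\sum_i\pi_iU_iY_i$.

---

The weights sum to one only in expectation. The next theorem includes the error that this causes.

**Theorem 5** *Let $\bar q=(1+\ell+\sqrt\ell)^2=(\frac14+o(1))\ln d$.*

*(i) For all widths and updates, the FEDIDW aggregate has mean $\sum_i\pi_iv_i$ and variance at most $\bar q\sum_i\pi_i^2\|v_i\|^2$. Under Assumption 1, if $x^*$ minimizes $\sum_i\pi_if_i$ and $\eta_t=1/(\mu t)$, then for every $\kappa$,*
$$\limsup_{t\to\infty}\,t\,\mathbb E\|x_t-x^*\|^2\le\frac{2\bar q\,\zeta^2\sum_i\pi_i^2}{\mu^2}.$$

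*(ii) Fix a common width $W$ and let $d\to\infty$. There is a common update $v$ for which every centered scheme with outputs in $\mathcal C$ has aggregate variance at least*
$$(\tfrac14-o(1))\ln d\;\|v\|^2\sum_i\pi_i^2.$$

*(iii) In the same setting, there is a common update $v$ for which fixed weights with any unbiased quantizers into $\mathcal C$ have aggregate variance*
$$(1-o(1))\frac{\sqrt d}{2s}\,\|v\|^2\sum_i\pi_i^2.$$

*Proof:* (i) Since $\|e_i\|\ge\delta_i$, Lemma 2 gives $0<U_i\le1+\ell$. With $\mathbb EU_i=1$, this gives $\operatorname{Var}U_i\le\ell$. In the decomposition
$$U_iY_i-v_i=U_ie_i+(U_i-1)v_i,$$
both terms have mean zero. Their $L^2$ norms are at most $(1+\ell)\|v_i\|$ and $\sqrt\ell\,\|v_i\|$. Independence yields the variance bound.

It follows that $a_t=\mathbb E\|x_t-x^*\|^2$ satisfies
$$a_{t+1}\le\big(1-2/t+O(t^{-2})\big)a_t+B/t^2,\qquad B=2\bar q\zeta^2\sum_i\pi_i^2/\mu^2.$$
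So $b_t=ta_t$ obeys $b_{t+1}\le(1-(1-o(1))/t)\,b_t+(B+o(1))/t$, and $\limsup b_t\le B$.

(ii) Let $\Pi$ be the orthogonal projection onto $v^\perp$. The projected aggregate is $\sum_ip_i\Pi e_i$, which has mean zero. The argument for (13) bounds its variance below by $\sum_i(\mathbb E[\bar p_i\|\Pi e_i\|])^2$.

Rounding never reverses a sign, so $\langle Y_i,v\rangle\ge0$. Hence
$$\|\Pi e_i\|\ge\|e_i\|-\langle Y_i,v\rangle/\|v\|-\|v\|.$$
Since $\mathbb E[\bar p_iY_i]=\pi_iv$, we obtain $\mathbb E[\bar p_i\|\Pi e_i\|]\ge\pi_i(m-2\|v\|)$.

We now use a harmonic vector, as [13] does for angular coverage. Take $v=(s,c_1,\dots,c_{d-1})$ with $c_j=1/(4\sqrt j)$, and put $H=\sum_{j<d}1/j$. Then $\theta=1$ and $\|v\|^2=s^2+H/16$. For $K\ge1$,
$$\sum_{j\le K}(1-2c_j)\ge K-\sqrt K\ge(\sqrt K-1)^2.$$
Thus $\|Y(\lambda)-v\|\ge\sqrt{K(\lambda)}-1$, and the identity in (14) gives $m\ge H/8-1$. Therefore $(m-2\|v\|)^2/\|v\|^2\ge(\frac14-o(1))\ln d$.

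(iii) Take $v=(s,c,\dots,c)$ with $c=s/\sqrt{d-1}$. Unbiasedness determines the law of each coordinate, so each client has variance $(d-1)c(1-c)$. Dividing by $\|v\|^2=2s^2$ proves the claim. ∎

**Remark 4** On a fine grid, the fluctuation of $U_i$ can outweigh the gain. A client can compute both variances in advance and, when stochastic rounding is better, use it with $U_i=1$. Theorem 5(i) still holds, and the variance is then never above that of FEDHQ with the same base weights.

## V. NUMERICAL ILLUSTRATION

The following values are evaluations of the formulas above; we ran no training experiments. Table I gives the exact threshold (7) for FEDHQ+.

**Table I.** Critical condition number $\kappa^*$, rounded.

| $q$ | Assumption 2(a) | Assumption 2(b) |
|---|---|---|
| 0.25 | 5774 | 318 |
| 1 | 194 | 30.0 |
| 4 | 13.9 | 2.62 |

Under 2(b), divergence is possible even at $\kappa=1$ once $q>2+2\sqrt2$.

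BFP is much safer than a general quantizer with the same $q$. For the widths 4 and 8 used in [3], Theorem 3 guarantees stability in every dimension up to $\kappa=6144$ and $\kappa\approx4\cdot10^8$, respectively.

For a single block with $d=2^{24}$ and $W=4$, the relative variance of stochastic rounding can exceed 511. That of FEDIDW is below 23 on every input.

## VI. CONCLUSION

We have determined when a server may safely weight clients by their realized quantization errors. Over the class of unbiased quantizers, every nonconstant rule has a sharp, finite stability threshold. For FEDHQ+ with BFP, the threshold has order $16^W+64^W/d$. When rounding and weights are designed together, inverse-distance weights minimize the quantization noise among centered schemes. They remove the threshold and reduce the worst-case relative variance of BFP rounding from order $\sqrt d$ to the optimal $(\frac14+o(1))\ln d$.

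## REFERENCES

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *NeurIPS*, 2017.

[3] C. Shen and S. Chen, "Federated learning with heterogeneous quantization," in *IEEE/ACM Symposium on Edge Computing*, 2020.

[4] Z. Bozorgasl and H. Chen, "Communication-efficient federated learning via clipped uniform quantization," arXiv:2405.13365, 2024.

[5] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," arXiv:2002.12410, 2020.

[6] T. Hesterberg, *Advances in Importance Sampling*. Ph.D. thesis, Stanford University, 1988.

[7] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

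[8] Z. Zukerman, B. Hamoud, and K. Y. Levy, "Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning," in *ICML*, 2025.

[9] S. Vargaftik *et al.*, "EDEN: Communication-efficient and robust distributed mean estimation for federated learning," in *ICML*, 2022.

[10] A. T. Suresh, Z. Sun, J. H. Ro, and F. Yu, "Correlated quantization for distributed mean estimation and optimization," in *ICML*, 2022.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] G. Pagès and B. Wilbertz, "Intrinsic stationarity for vector quantization: Foundation of dual quantization," *SIAM J. Numer. Anal.*, vol. 50, no. 2, 2012.

[13] B. Zadeh and G. A. Constantinides, "Direction-preserving number representations," arXiv:2605.07662, 2026.
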